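\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,esint}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Dv}{Div}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[The threshold in the weak Chow-Rashevskii theorem]{The Sobolev threshold in the weak Chow-Rashevskii theorem for divergence free vector fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider finitely many divergence free vector fields of class $W^{s,p}_{loc}\cap L^2_{loc}$ in $\R^d$, $d\ge3$, $0<s\le1$, with measure preserving flows. Assume that linear combinations of the fields and of their distributional Lie brackets give a continuous frame near every point. We prove that this excludes nontrivial invariant sets if and only if $s\ge\frac12+(d-1)(\frac1p-\frac12)_+$. One of our counterexamples consists of three fields in $\R^3$ which miss the class $C^{1/2}$ by a power of the logarithm. The other one, for $p\le2$, uses a sum of brackets and has an invariant half-space.
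\end{abstract}

\keywords{Chow-Rashevskii theorem, H\"ormander condition, fractional Sobolev spaces, distributional Lie bracket, incompressible flows}
\maketitle

\section{Introduction}

By the Chow-Rashevskii theorem, if smooth vector fields and their iterated Lie brackets span $\R^d$ at every point, then any two points are joined by finitely many arcs of their trajectories. Much less than smoothness is needed for this. There are versions with finitely many derivatives~\cite{BBP,MM}, and versions with set-valued brackets of Lipschitz fields~\cite{RS,FGR}. For some nondifferentiable distributions, connectivity by horizontal curves is studied in~\cite{Tu,EL}.

Kryzhevich, Stepanov and Trevisan~\cite{KST} proved a weak version of the theorem for Sobolev fields, whose flows are in general defined only almost everywhere~\cite{DL}. Their conclusion is that almost every point is attainable from any set of positive measure. Equivalently, a set invariant under all the flows is negligible or has negligible complement. They take the bracket of a $W^{1,q}$ field with a $W^{1,q'}$ field, so two fields of the same class have to be in $W^{1,2}$. For a neighboring question the exponent $2$ is optimal: Bianchini and Talamini~\cite{BT} showed that, for bounded $W^{1,p}$ fields with bounded divergence, vanishing of the bracket forces the flows to commute exactly when $p\ge2$.

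We ask how far the regularity in the weak theorem can be lowered. The question is most transparent for divergence free fields. Their bracket is
\[
[U,V]=\Dv(V\otimes U-U\otimes V),
\]
which makes sense for $U,V\in L^2_{loc}$. Thus neither the hypothesis nor the conclusion of the theorem requires any derivative of the fields. We take the H\"ormander condition to mean that linear combinations of the fields and of their brackets give a continuous frame near every point, each bracket being taken between fields of class $W^{s,p}_{loc}\cap L^2_{loc}$. We show that for $d\ge3$, $0<s\le1$ and measure preserving flows the weak theorem holds if and only if
\begin{equation}\label{eq_thr}
s\ge s_*(p,d):=\frac12+(d-1)\Big(\frac1p-\frac12\Big)_+ .
\end{equation}
So it holds in $C^{1/2}$, in $H^{1/2}$ and in $W^{1,2-2/d}$, and none of the exponents $1/2$, $1/2$, $2-2/d$ can be decreased.

Two examples show that~\eqref{eq_thr} is necessary. The first consists of divergence free fields $X,Y_1,Y_2$ in $\R^3$, H\"older continuous with every exponent below $1/2$, each having a unique trajectory through every point. The brackets $[X,Y_1]$ and $[X,Y_2]$ are constant, and
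\[
\det\big(X,[X,Y_1],[X,Y_2]\big)\equiv1 .
\]
Nevertheless, from each point of a set of positive measure one can reach only a curve. In the second example, which covers $p\le2$, all the flows preserve a half-space, while a finite sum of brackets is identically equal to its unit normal. Sums are not considered in~\cite{KST}. For $1/2\le s<s_*(p,d)$ we do not know whether there is an example using single brackets only.

In both constructions the difficulty is to prescribe the brackets exactly, also across the singular set, and at the same time to keep the trajectories unique. The first one uses discs rotating inside rotating discs. Each disc is inserted without changing anything outside it, as in the coated sphere assemblages of~\cite{HS}. The result is a continuous tensor which vanishes on a set of positive measure and has constant nonzero divergence. This phenomenon goes back to Alberti~\cite{Al} and Balogh~\cite{Ba}. Its sharp fractional form is due to Alberti, Massaccesi and Merlo~\cite{AMM}, who study rough surfaces tangent to a $C^1$ distribution. Here the fields themselves are rough, and the tensor has to be the exterior product of two of them. The second construction starts from the dyadic tree of branched transport~\cite{Xia}.

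To prove that~\eqref{eq_thr} is sufficient we follow the scheme of~\cite{KST}, passing the transport equation from the fields to their brackets. This step is now done with a commutator estimate in the manner of~\cite{CET}. By itself the estimate would give $d$ instead of $d-1$ in~\eqref{eq_thr}. We gain one dimension by flattening the test function where the fields concentrate. A similar gain is known for the div-curl lemma~\cite{BC} and for uniqueness in the transport equation~\cite{Hu}.

\section{Notation and preliminaries}

\subsection{Basic notation}
Throughout, $d\ge3$, $0<s\le1$ and $1\le p\le\infty$. We write $a_+:=\max\{a,0\}$. The open ball of center $x$ and radius $r$ is $B_r(x)$, the standard basis is $e_1,\dots,e_d$, and $\mathcal L^d$ is the Lebesgue measure. Constants $C$ may change from line to line.

Fix an even function $\rho\ge0$ in $C_0^\infty(B_{1/2}(0))$ with integral one, and let $f_\eps$ be the convolution of $f$ with $\eps^{-d}\rho(\cdot/\eps)$. Denote by $\langle f\rangle_{x,r}$ the average of $f$ over $B_r(x)$, and set
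\[
\sigma_f(x,r):=\Big(\fint_{B_r(x)}|f-\langle f\rangle_{x,r}|^2\Big)^{1/2}.
\]
When the arguments are omitted, $\sigma_f$ means $\sigma_f(\cdot,\eps)$. Subtracting the averages, one gets the pointwise bounds
\begin{equation}\label{eq_moll}
|\nabla f_\eps|\le C\eps^{-1}\sigma_f,\qquad |(fg)_\eps-f_\eps g_\eps|\le C\sigma_f\sigma_g
\qquad\text{for } f,g\in L^2_{loc}.
\end{equation}

\subsection{Spaces}
For $s<1$ the space $W^{s,p}$ is the Sobolev-Slobodeckij space~\cite{DPV}, and $W^{s,\infty}=C^s$ is the H\"older space. For $F\in W^{s,p}(\R^d;\R^m)$ with $p<\infty$ define $g_F\in L^p(\R^d)$ by $g_F:=|DF|$ if $s=1$, and by
\[
g_F(x):=\Big(\int_{\R^d}\frac{|F(x)-F(y)|^p}{|x-y|^{d+sp}}\,dy\Big)^{1/p}\qquad\text{if } s<1 .
\]
We use three standard inequalities:
\begin{gather}
\fint_{B_r(x)}|F-\langle F\rangle_{x,r}|\le Cr^s\fint_{B_r(x)}g_F,\label{eq_poinc}\\
\sigma_F(x,r)\le Cr^s\Big(\fint_{B_r(x)}g_F^p\Big)^{1/p}\qquad\text{if } s>d\Big(\frac1p-\frac12\Big),\label{eq_sobpoinc}\\
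\|F\|_{W^{s,p}}\le C\|F\|_{p}^{1-s}\|F\|_{W^{1,p}}^s.\label{eq_interp}
\end{gather}
The first is the Poincar\'e inequality if $s=1$, and follows from H\"older's inequality if $s<1$. The second is the embedding of $W^{s,p}$ into $L^2$ on a ball, applied to $F$ minus its average and rescaled.

\subsection{Vector fields and their Lie brackets}
For vectors $U,V$ let $U\wedge V$ be the antisymmetric matrix with entries $(U\wedge V)^{ij}=U^jV^i-V^jU^i$. For a matrix field $T$ let $(\Dv T)^i:=\sum_j\partial_jT^{ij}$. The Lie bracket of two divergence free fields $U,V\in L^2_{loc}$ is the divergence free distribution
\[
[U,V]:=\Dv(U\wedge V).
\]
It equals $DV\,U-DU\,V$ for smooth or $W^{1,2}_{loc}$ fields. It is also continuous with respect to convergence in $L^2_{loc}$, so it is the limit of the classical brackets of any smooth divergence free approximations. We denote by $\mathcal S^{s,p}$ the space of divergence free fields in $W^{s,p}_{loc}\cap L^2_{loc}(\R^d;\R^d)$.

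\subsection{Flows}
A divergence free Borel field $X\in L^1_{loc}$ \emph{generates an incompressible flow} if there is a Borel map $(t,x)\mapsto e^{tX}x$ on $\R\times\R^d$ such that
\begin{itemize}
\item[(i)] for a.e.\ $x$ the curve $t\mapsto e^{tX}x$ is an absolutely continuous solution of $\dot\gamma=X(\gamma)$, $\gamma(0)=x$;
\item[(ii)] $e^{tX}\circ e^{t'X}=e^{(t+t')X}$ a.e., for all $t,t'\in\R$;
\item[(iii)] every map $e^{tX}$ preserves $\mathcal L^d$.
\end{itemize}
Compare \cite[Definition 2.4]{KST}. If there are several such flows, we fix any one of them. In our examples the Cauchy problem has a unique solution for every initial datum, so no choice is involved.

\section{Setting and main results}

Let $X_1,\dots,X_k\in\mathcal S^{s,p}$ generate incompressible flows. A Borel set $E$ is \emph{invariant} if $\mathbf 1_E\circ e^{tX_i}=\mathbf 1_E$ a.e.\ for all $t$ and $i$. We call the family \emph{weakly controllable} if every invariant set is negligible or has negligible complement. The set $E(B)$ attainable from $B$ in the sense of~\cite{KST} is, up to negligible sets, the smallest invariant set containing $B$. Hence weak controllability is the conclusion of \cite[Theorem 3.4(i)]{KST}.

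\begin{definition}\label{def_H}
Let $\mathcal W_0$ be the real linear span of $X_1,\dots,X_k$. Let $\mathcal W_{m+1}$ consist of the locally integrable fields which can be written as finite sums
\[
Z_0+\sum_l[U_l,V_l],\qquad Z_0\in\mathcal W_m,\quad U_l,V_l\in\mathcal W_m\cap\mathcal S^{s,p}.
\]
The family satisfies the $(s,p)$-H\"ormander condition if, for every $x\in\R^d$, the values at $x$ of the continuous fields in $\bigcup_m\mathcal W_m$ span $\R^d$.
\end{definition}

For smooth fields this is the usual H\"ormander condition. Our main result is the following.

\begin{theorem}\label{th_main}
Let $d\ge3$, $0<s\le1$ and $1\le p\le\infty$. The following are equivalent.
\begin{itemize}
\item[(i)] Every finite family in $\mathcal S^{s,p}$ which generates incompressible flows and satisfies the $(s,p)$-H\"ormander condition is weakly controllable.
\item[(ii)] $s\ge s_*(p,d)=\frac12+(d-1)\big(\frac1p-\frac12\big)_+$.
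\end{itemize}
\end{theorem}

The necessity of (ii) comes from the next two theorems. In the first one the coordinates of $\R^3$ are $(t,x,y)$ and the basis is $e_t,e_x,e_y$.

\begin{theorem}\label{th_discs}
Let $\alpha,\theta\in(0,1)$. There are a closed set $K\subset\{x^2+y^2\le1\}\subset\R^3$ and continuous divergence free fields $X,Y_1,Y_2$ on $\R^3$, of at most linear growth and smooth outside $K$, with the following properties.
\begin{itemize}
\item[(i)] For some $C,N$ and all $a,b\in\R^3$ with $h:=|a-b|\in(0,1/2]$,
\[
|X(a)-X(b)|\le Ch^\alpha|\log h|^N,\qquad |Y_j(a)-Y_j(b)|\le Ch^{1-\alpha}|\log h|^N .
\]
\item[(ii)] $X\cdot e_t=1$, $[X,Y_1]=e_x$ and $[X,Y_2]=e_y$ on $\R^3$.
\item[(iii)] Each of the three fields has exactly one trajectory through every point, and generates a flow of measure preserving homeomorphisms.
\item[(iv)] Every section $K\cap\{t=\mathrm{const}\}$ has area at least $(1-\theta)\pi$. The set $K$ is a union of trajectories of $X$, and $Y_1=Y_2=0$ on $K$.
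\end{itemize}
In particular, the set attainable from any point of $K$ is a single curve.
\end{theorem}

\begin{theorem}\label{th_wall}
Let $d\ge3$, $1\le p\le2$, $0<s\le1$ and $s<s_*(p,d)$. There are finitely many fields $U_l,V_l\in\mathcal S^{s,p}$, smooth outside $\{x_1=0\}$, such that
\begin{itemize}
\item[(i)] $\sum_l[U_l,V_l]=e_1$ in the sense of distributions on $\R^d$;
\item[(ii)] each of these fields has exactly one trajectory through every point, and generates an incompressible flow which preserves $\{x_1>0\}$.
\end{itemize}
\end{theorem}

\begin{remark}
The logarithms in Theorem~\ref{th_discs} cannot be dropped, and for $s=1$ the fields of Theorem~\ref{th_wall} cannot all be locally bounded. Both facts are shown in Remark~\ref{rm_variants}.
\end{remark}

\begin{remark}
The vanishing of $Y_1,Y_2$ on $K$ is not essential. In $\R^5$ the fields $X$, $e_4+Y_1$, $e_5+Y_2$ are linearly independent everywhere, and with two of their brackets they form a frame of constant determinant. Yet $K\times\R^2$ is a union of three-dimensional attainable sets.
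\end{remark}

\begin{remark}
In \cite[Definition 3.2]{KST} the frame and its inverse are required to be Sobolev rather than continuous, and neither requirement implies the other. Continuity enters our proof only in Lemma~\ref{lm_frame}. For frames as in~\cite{KST} one can use \cite[Lemma 4.11]{KST} in its place.
\end{remark}

\section{Proof of Theorem~\ref{th_discs}}

\subsection{Basic idea of the proof}
Write $z=x+iy$ and identify planar vectors with complex numbers. In this section $\nabla$ acts on $z$, and $\nabla^\perp\psi:=(-\partial_y\psi,\partial_x\psi)$. We look for $X=e_t+A(t,z)$ with $A$ planar and divergence free, and write $X\psi:=\partial_t\psi+A\cdot\nabla\psi$. For smooth $A$ and $\psi$ the definition of the bracket gives $[X,\nabla^\perp\psi]=\nabla^\perp(X\psi)$. Hence, if a smooth complex function $\Psi$ solves
\begin{equation}\label{eq_Psi}
X\Psi=z,
\end{equation}
then the identities (ii) hold for
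\begin{equation}\label{eq_Y}
Y_1:=-\nabla^\perp\operatorname{Im}\Psi,\qquad Y_2:=\nabla^\perp\operatorname{Re}\Psi .
\end{equation}
For the rotation $A=i\lambda z$ one solution is $\Psi=z/(i\lambda)$, and then $|Y_j|=1/\lambda$. We will fill most of a rotating disc with smaller discs which rotate faster, and iterate. In the limit $Y_1$ and $Y_2$ vanish on the set that remains.

\subsection{The moving discs}
Put $\eta_n:=\theta/(10(n+1)^2)$ for $n\ge0$, so that $3\sum_n\eta_n<\theta$. By Lemma~\ref{lm_pack} there is a finite family $\mathcal P_n$ of disjoint open discs in $B_{1-\eta_n}(0)$, with radii in $[\eta_n^\kappa,1/2]$ and total area at least $(1-3\eta_n)\pi$.

To each moving disc $D$ we attach a radius $r_D$, a center $c_D(t)$, a function $\gamma_D(t)$ and the angular velocity
\[
\lambda_D:=r_D^{\alpha-1}.
\]
The only disc of generation $0$ has $r_D=1$ and $c_D=\gamma_D=0$. A disc $P$ of generation $n$ has one child $D$ for each $B_r(w)\in\mathcal P_n$, given by
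\[
r_D:=r\,r_P,\qquad c_D:=c_P+r_Pwe^{i\lambda_Pt},\qquad \gamma_D:=\gamma_P+\frac{c_D-c_P}{i\lambda_P}.
\]
At each time the children of $P$ are disjoint and lie in its \emph{core}
\[
\{|z-c_P|\le(1-\eta_n)r_P\}.
\]
For $D$ of generation $n\ge1$ with parent $P$ we get by induction
\begin{equation}\label{eq_discs}
r_D\le2^{-n},\qquad \eta_{n-1}^\kappa\le\frac{\lambda_P}{\lambda_D}\le1,\qquad \dot\gamma_D=c_D,\qquad |\dot c_D|\le\sum_{j\ge0}2^{-j\alpha}.
\end{equation}
Let $K_n\subset\R^3$ be the union of the sets $\{(t,z):|z-c_D(t)|\le r_D\}$ over the discs of generation $n$, and let $K:=\bigcap_nK_n$. This set is closed, and its sections have area at least $\pi\prod_n(1-3\eta_n)\ge(1-\theta)\pi$.

\subsection{Smooth approximations}
We construct smooth pairs $(A_n,\Psi_n)$, with $A_n$ divergence free, which solve~\eqref{eq_Psi} and satisfy
\begin{equation}\label{eq_core}
A_n=\dot c_D+i\lambda_D(z-c_D),\qquad \Psi_n=\gamma_D+\frac{z-c_D}{i\lambda_D}
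\end{equation}
in the core of each disc $D$ of generation $n$. We start with $A_0:=iz$ and $\Psi_0:=z/i$.

Fix smooth functions $\chi,\beta\colon\R\to[0,1]$ with $\chi=0$ on $(-\infty,1/4]$, $\chi=1$ on $[3/4,\infty)$, $\supp\beta\subset[1/4,3/4]$ and $\beta(1/2)=1$. Let $D$ be of generation $n\ge1$ with parent $P$, and put $\zeta:=z-c_D$. By~\eqref{eq_core} for $P$ and the definitions of $c_D$ and $\gamma_D$, in $D$ we have
\[
A_{n-1}=\dot c_D+i\lambda_P\zeta,\qquad \Psi_{n-1}=\gamma_D+\frac{\zeta}{i\lambda_P}.
\]
Set $\xi:=(r_D-|\zeta|)/(\eta_nr_D)$ and $\Lambda:=\lambda_P+(\lambda_D-\lambda_P)\chi(\xi)$, and define in $D$
\begin{equation}\label{eq_step}
A_n:=\dot c_D+i\Lambda\zeta,\qquad
\Psi_n:=\gamma_D+\frac{\zeta}{i\Lambda}+4(1+i)\frac{r_D}{\lambda_P}\,\beta(\xi).
\end{equation}
The last term will serve as a barrier for the trajectories of $Y_1$ and $Y_2$. Outside the discs of generation $n$ we let $(A_n,\Psi_n):=(A_{n-1},\Psi_{n-1})$.

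Nothing changes near $\partial D$, and~\eqref{eq_core} holds in the core $\{\xi\ge1\}$. So the new pair is smooth. Since $\Lambda$ depends only on $|\zeta|$, the field $A_n$ is divergence free. Finally, $X_n:=e_t+A_n$ satisfies $X_n\zeta=i\Lambda\zeta$ in $D$, and thus annihilates every function of $|\zeta|$. Therefore
\[
X_n\Psi_n=\dot\gamma_D+\zeta=c_D+\zeta=z,
\]
which completes the induction.

\subsection{Passage to the limit}
The ratio $\Lambda/\lambda_D$ lies in $[\eta_{n-1}^\kappa,1]$, and its derivatives of order $j$ in the variable $\zeta/r_D$ are $O(\eta_n^{-j})$. Consequently, in $D$,
\[
A_n-A_{n-1}=r_D^{\alpha}\,a_D(\zeta/r_D),\qquad \Psi_n-\Psi_{n-1}=r_D^{2-\alpha}\,b_D(\zeta/r_D),
\]
where $a_D,b_D\in C_0^\infty(B_1(0))$ and $\|a_D\|_{C^1}+\|b_D\|_{C^2}\le Cn^{N_0}$. Here $C$ and $N_0$ are independent of $n$ and $D$.

Let $(\Delta_n,\omega)$ denote either $(A_n-A_{n-1},\alpha)$ or $(\nabla\Psi_n-\nabla\Psi_{n-1},1-\alpha)$. Then $\Delta_n$ is a sum of functions with disjoint supports, one for each $D$. Each of them is bounded by $Cn^{N_0}r_D^\omega$. Since $\dot c_D$ is uniformly bounded, each has Lipschitz constant at most $Cn^{N_0}r_D^{\omega-1}$ in $(t,z)$. Two given points lie in at most two of the supports. Hence $|\Delta_n|\le Cn^{N_0}2^{-n\omega}$ and
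\[
|\Delta_n(a)-\Delta_n(b)|\le Cn^{N_0}\min\{|a-b|,2^{-n}\}^{\omega}.
\]
Thus $A_n\to A$, $\Psi_n\to\Psi$ and $\nabla\Psi_n\to\nabla\Psi$ uniformly. Let $X:=e_t+A$ and define $Y_1,Y_2$ by~\eqref{eq_Y}. Summing over $n$ gives (i) with $N=N_0+1$.

The three fields are uniform limits of smooth divergence free fields satisfying (ii). So they are divergence free and satisfy (ii). They differ from affine fields by bounded ones. They are smooth outside $K$, because outside $K_n$ the construction stops after $n-1$ steps.

\subsection{The trajectories}
Let $(t_0,z_0)\in K$. At time $t_0$ the point $z_0$ lies in the cores of a nested sequence of discs $D_n$, one of each generation. By~\eqref{eq_core}, $|\nabla\Psi_n(t_0,z_0)|\le C/\lambda_{D_n}\to0$. Hence $Y_1=Y_2=0$ on $K$.

For $n\ge1$ let $\Gamma_n$ be the surface swept by the circle $\{\xi=1/2\}$ of $D_n$. Near $\Gamma_n$ we have $(A,\Psi)=(A_n,\Psi_n)$. So $X$ is smooth near $\Gamma_n$ and tangent to it, and no trajectory of $X$ crosses $\Gamma_n$. Any trajectory through $(t_0,z_0)$ therefore stays in every $D_n$. It must be the curve $t\mapsto(t,\lim_nc_{D_n}(t))$, which lies in $K$.

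We turn to $Y_1$ and $Y_2$, along whose trajectories $t=t_0$ is constant. By~\eqref{eq_core} we have $\Psi(t_0,z_0)=\lim_n\gamma_{D_n}(t_0)$. Thus
\[
|\Psi(t_0,z_0)-\gamma_{D_n}(t_0)|\le\sum_{j\ge n}\frac{r_{D_j}}{\lambda_{D_j}}\le\frac{2r_{D_n}}{\lambda_{D_{n-1}}}.
\]
On $\Gamma_n$, by~\eqref{eq_step}, both the real and the imaginary part of $\Psi-\gamma_{D_n}$ are at least $3r_{D_n}/\lambda_{D_{n-1}}$. Since $\Psi(t_0,\cdot)$ is of class $C^1$, its imaginary part is constant along every trajectory of $Y_1$, and its real part along every trajectory of $Y_2$. A trajectory through $(t_0,z_0)$ thus meets no $\Gamma_n$, and so it is constant.

All the remaining trajectories avoid $K$, and they are unique because the fields are smooth there. By Peano's theorem and the growth bound, trajectories exist through every point and for all times. By uniqueness, the flows of the smooth approximations converge locally uniformly to those of $X,Y_1,Y_2$. The latter therefore consist of measure preserving homeomorphisms. This proves (iii) and (iv). \qed

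\section{Proof of Theorem~\ref{th_wall}}

\subsection{Basic idea of the proof}
We first solve $\Dv T=e_1$ with an antisymmetric $T$ which is smooth outside $\{x_1=0\}$. We then write $T=\sum_lU_l\wedge V_l$, where the factors have size $|T|^{1/2}$ and are made of vortices confined to Whitney cubes. Near the hyperplane $T$ cannot be small in $L^1$. However, for $p<2$ its square root is small in $L^p$ if $T$ is concentrated. We let $T$ concentrate on a union of segments, whose codimension is the number $d-1$ in~\eqref{eq_thr}.

In this section $n:=d-1$ and $x=(x_1,x')\in\R\times\R^n$. Vectors of $\R^n$ are identified with vectors of $\{0\}\times\R^n$.

\subsection{A concentrated potential}
For $a,b\in\R^n$ let $[\![a,b]\!]$ be the length measure on the segment from $a$ to $b$, multiplied by its unit tangent. Then $\dv[\![a,b]\!]=\delta_a-\delta_b$. Let $v$ be the first basis vector of $\R^n$, and set
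\[
\mu_0:=\sum_{a\in\Z^n}(a\cdot v)[\![a,a+v]\!],\qquad
\mu_j:=2^{-jn}\sum_{a\in2^{1-j}\Z^n}\ \sum_{b\in\{0,1\}^n}[\![a+2^{-j}b,a]\!]\quad(j\ge1).
\]
With $\nu_j:=2^{-jn}\sum_{a\in2^{-j}\Z^n}\delta_a$ we have $\dv\mu_0=\nu_0$ and $\dv\mu_j=\nu_j-\nu_{j-1}$. On a bounded set the mass of $\mu_j$ is $O(2^{-j})$. So $\mu:=\sum_j\mu_j$ is a locally finite vector measure, and $\dv\mu=\lim_j\nu_j=1$.

For $h\in\R^n$ let $\mu^h$ be the componentwise image of $dx_1\otimes\mu$ under the map $(x_1,y)\mapsto(x_1,y+x_1h)$. It has divergence $1$ and is invariant under translations along $(1,h)$. Therefore $\Dv(\mu^h\wedge(1,h))=(1,h)$. Take an even smooth probability density $\vartheta$ with compact support in the unit ball of $\R^n$, and put
\[
T:=\int\vartheta(h)\,\mu^h\wedge(1,h)\,dh .
\]
Then $\Dv T=e_1$ on $\R^d$. The substitution $x'=y+x_1h$ shows that the measure $T$ has the locally integrable density
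\[
T(x)=\frac1{|x_1|^n}\int\vartheta\Big(\frac{x'-y}{x_1}\Big)\,d\mu(y)\wedge\Big(1,\frac{x'-y}{x_1}\Big).
\]
This density is smooth for $x_1\ne0$, and
\begin{equation}\label{eq_T}
|D^jT(x)|\le C|x_1|^{-n-j}\,|\mu|\big(B_{|x_1|}(x')\big),\qquad j=0,1,2.
\end{equation}

\subsection{The fields and their flows}
A Whitney cube of level $k\in\Z$ is a cube $Q=(\pm[\ell,2\ell])\times Q'$, where $\ell=2^{-k}$ and $Q'\subset\R^n$ is a dyadic cube of side $\ell$. Its concentric double $2Q$ does not meet $\{x_1=0\}$, and meets a bounded number of other doubled cubes. We may thus color the cubes with finitely many colors so that cubes of the same color have disjoint doubles.

Let $(\phi_Q)$ be a smooth partition of unity on $\{x_1\ne0\}$ with $\supp\phi_Q\subset\frac32Q$ and $|D^j\phi_Q|\le C\ell^{-j}$. Let $Q^*\subset\R^n$ be the ball of radius $3d\ell$ concentric with $Q'$, and set
\[
m_Q:=\ell^{-n}|\mu|(Q^*)>0 .
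\]
By~\eqref{eq_T} we have $|D^j(\phi_QT)|\le Cm_Q\ell^{-j}$ for $j\le2$. Apply Lemma~\ref{lm_factor} to each of the $d(d-1)/2$ components of $\phi_QT$. This gives
\[
\phi_QT=\sum_{i=1}^{d(d-1)}U_{Q,i}\wedge V_{Q,i},
\]
where the factors are smooth, divergence free and supported in $2Q$. They are bounded by $Cm_Q^{1/2}$, and their derivatives by $Cm_Q^{1/2}/\ell$.

For each pair $l=(\text{color},i)$ let $U_l$ and $V_l$ be the sums of $U_{Q,i}$ and $V_{Q,i}$ over the cubes of that color. They are zero on $\{x_1=0\}$ and smooth elsewhere. Since the supports in each sum are disjoint,
\begin{equation}\label{eq_factor}
\sum_lU_l\wedge V_l=T\qquad\text{on }\{x_1\ne0\}.
\end{equation}

Let $W$ be one of these fields. The trajectory of $W$ through a point with $x_1\ne0$ is constant or stays forever in one cube $2Q$. It is therefore unique and never touches the hyperplane. It follows that a trajectory which touches the hyperplane is contained in it, and so is constant. On each cube $2Q$ of its color, the flow of $W$ is that of a smooth compactly supported divergence free field, and elsewhere it is the identity. Hence the flow preserves $\mathcal L^d$ and the half-space $\{x_1>0\}$.

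\subsection{Regularity}
Fix a ball in $\R^d$ and discard the cubes whose doubles miss it. The constants may now depend on this ball. Only finitely many cubes of negative level remain. For $k\ge0$ let $W_k$ be the part of $W$ coming from the remaining cubes of level $k$, and let $\sum_Q$ run over these cubes. The balls $Q^*$ have bounded overlap, so
\begin{equation}\label{eq_L2}
\|W_k\|_2^2\le C2^{-kd}\sum_Qm_Q\le C2^{-k}.
\end{equation}
By~\eqref{eq_interp},
\[
\|W_k\|_{W^{s,p}}^p\le C2^{k(sp-d)}\sum_Qm_Q^{p/2}.
\]

Let $0\le j\le k$. In the relevant region $\mu_j$ consists of $O(2^{jn})$ segments of length $O(2^{-j})$ and multiplicity $O(2^{-jn})$. Each $Q^*$ meets $O(1)$ of them. Hence $\mu_j$ contributes at most $C2^{(k-j)n-k}$ to $m_Q$, and it contributes only for $O(2^{jn+k-j})$ cubes. All the $\mu_j$ with $j>k$ together contribute at most $C2^{-k}$ for each of the $O(2^{kn})$ cubes, which is the bound just found for $j=k$. Since $p/2\le1$, we obtain
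\[
\sum_Qm_Q^{p/2}\le C\sum_{j=0}^k2^{jn+k-j}\,2^{((k-j)n-k)p/2}.
\]
The exponent is affine in $j$, so the largest term has $j=0$ or $j=k$. Using $s_*=(d-1)/p-(d-2)/2$, we arrive at
\begin{equation}\label{eq_Wsp}
\|W_k\|_{W^{s,p}}^p\le C(k+1)\big(2^{kp(s-s_*)}+2^{k(sp-1-p/2)}\big).
\end{equation}
Both exponents are negative: either $p<2$ and $sp\le p<1+p/2$, or $p=2$ and $s<1/2$.

By~\eqref{eq_L2} and~\eqref{eq_Wsp}, the series $\sum_kW_k$ of smooth divergence free fields converges in $L^2$ and in $W^{s,p}$. Thus $W\in\mathcal S^{s,p}$. Finally, \eqref{eq_factor} gives $\sum_l[U_l,V_l]=\Dv T=e_1$. \qed

\section{Proof of Theorem~\ref{th_main}}

\subsection{Basic idea of the proof}
As in~\cite{KST}, we show that the characteristic function $u$ of an invariant set solves
\begin{equation}\label{eq_tr}
\dv(uZ)=0
\end{equation}
in the sense of distributions, first for $Z=X_i$ and then for the brackets. At scale $\eps$, the error made in passing from $U$ and $V$ to $[U,V]$ has density about $\sigma_u\,\eps^{-1}\sigma_U\sigma_V$. The factor $\sigma_u$ is bounded and tends to zero a.e. So it is enough that the other factor be equi-integrable. This is true when $p\ge2$ and $s\ge1/2$. When $p<2$ and $s\ge s_*$, it is true outside a family of balls with small sum of radii, and on such balls the test function can be made constant.

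\subsection{Invariant sets}
\begin{lemma}\label{lm_inv}
If $E$ is invariant under the incompressible flow of $X$, then $\dv(\mathbf 1_EX)=0$.
\end{lemma}
\begin{proof}
The flow preserves the restriction of $\mathcal L^d$ to $E$. For $\varphi\in C_0^\infty(\R^d)$, Fubini's theorem then gives
\[
0=\int_E(\varphi\circ e^{X}-\varphi)=\int_0^1\!\!\int_E(X\cdot\nabla\varphi)\circ e^{tX}\,dx\,dt=\int_EX\cdot\nabla\varphi .\qedhere
\]
\end{proof}

\subsection{Lie brackets}
\begin{lemma}\label{lm_comm}
Let $u\in L^\infty(\R^d)$, and let $U,V\in L^2_{loc}$ be divergence free fields satisfying~\eqref{eq_tr}. Then for $\varphi\in C_0^\infty(\R^d)$,
\[
\Big|\int u_\eps[U,V]_\eps\cdot\nabla\varphi\Big|\le
C\int\sigma_u\Big(\frac{\sigma_U\sigma_V}{\eps}|\nabla\varphi|+\big(|U_\eps|\sigma_V+|V_\eps|\sigma_U\big)|D^2\varphi|\Big).
\]
\end{lemma}
\begin{proof}
By antisymmetry, the integral on the left equals
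\[
-\sum_{i,j}\int(U\wedge V)^{ij}_\eps\,\partial_ju_\eps\,\partial_i\varphi .
\]
By~\eqref{eq_moll}, replacing $(U\wedge V)_\eps$ with $U_\eps\wedge V_\eps$ costs at most $C\int\eps^{-1}\sigma_u\sigma_U\sigma_V|\nabla\varphi|$. What remains is
\[
\int(V_\eps\cdot\nabla u_\eps)(U_\eps\cdot\nabla\varphi)-\int(U_\eps\cdot\nabla u_\eps)(V_\eps\cdot\nabla\varphi).
\]
The hypotheses give $V_\eps\cdot\nabla u_\eps=\dv\big(u_\eps V_\eps-(uV)_\eps\big)$. Integrating by parts and using~\eqref{eq_moll}, we bound the first term by
\[
C\int\sigma_u\sigma_V\big(\eps^{-1}\sigma_U|\nabla\varphi|+|U_\eps||D^2\varphi|\big).
\]
The second term is treated in the same way.
\end{proof}

\begin{lemma}\label{lm_bracket}
Let $s\ge s_*(p,d)$ and $u\in L^\infty(\R^d)$. Suppose that finitely many fields $U_l,V_l\in\mathcal S^{s,p}$ satisfy~\eqref{eq_tr}, and that $Z:=\sum_l[U_l,V_l]$ is locally integrable. Then $Z$ satisfies~\eqref{eq_tr}.
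\end{lemma}
\begin{proof}
Since $W^{s,p}_{loc}\subset W^{s_*,p}_{loc}$, we may assume $s=s_*$. We may also assume $|u|\le1$. Fix $\varphi\in C_0^\infty(\R^d)$ and let $\Omega$ be the $1$-neighborhood of its support. Let $F\in W^{s,p}\cap L^2$ be the collection of all $U_l,V_l$, multiplied by a smooth compactly supported function equal to one on the $1$-neighborhood of $\Omega$. By Lemma~\ref{lm_comm}, for $\eps<1$ and $\psi\in C_0^\infty(\Omega)$,
\begin{equation}\label{eq_err}
\Big|\int u_\eps Z_\eps\cdot\nabla\psi\Big|\le C\int\sigma_u\big(\eps^{-1}\sigma_F^2|\nabla\psi|+|F_\eps|\sigma_F|D^2\psi|\big).
\end{equation}
For $\psi=\varphi$ the left-hand side tends to $|\int uZ\cdot\nabla\varphi|$ as $\eps\to0$.

Write $g:=g_F$ and $G_\eps(x):=\fint_{B_\eps(x)}g^p$. If $p=\infty$, put $G_\eps:=0$. The functions $G_\eps$ converge in $L^1$, while $\sigma_u\le1$ and $\sigma_u\to0$ a.e. Hence
\begin{equation}\label{eq_I}
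I_\eps:=\int_\Omega\sigma_u(1+G_\eps)\to0\qquad\text{as }\eps\to0.
\end{equation}

\emph{Case $p\ge2$.} Here $s=1/2$. By~\eqref{eq_sobpoinc}, or by H\"older continuity if $p=\infty$, we have $\eps^{-1}\sigma_F^2\le C(1+G_\eps)$. For $\psi=\varphi$ the right-hand side of~\eqref{eq_err} is then at most $CI_\eps+C\|F\|_2(\eps I_\eps)^{1/2}$, which tends to zero.

\emph{Case $p<2$.} Now $s=(d-1)/p-(d-2)/2\le1$, so $p\ge2-2/d>1$. Also $s-d(1/p-1/2)=1-1/p>0$, so~\eqref{eq_sobpoinc} applies. Put
\[
a:=2(d-1),\qquad b:=\frac{2(d-1)}{d-2},\qquad\text{so that}\quad\frac1a+\frac1b=\frac12 .
\]
Fix $\eta>0$ and let $\tau$ be given by Lemma~\ref{lm_flat}. Choose $M\ge1$ with $5\|g\|_p^p\le M\tau$. Below, $C_\eta$ denotes constants which may depend on $\eta$, $\tau$ and $M$, but not on $\eps$. Consider the set
\[
\Sigma_\eps:=\Big\{x:\ \int_{B_r(x)}g^p>Mr\ \text{ for some } r\ge\eps\Big\}.
\]
By the Vitali covering lemma it is covered by balls $B_{r_i}(x_i)$ with $r_i\ge\eps$ and $\sum_ir_i\le\tau$. In particular there are finitely many of them.

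Let $x\notin\Sigma_\eps$. Then $G_\eps(x)\le CM\eps^{1-d}$. Since $2s-1=(d-1)(2/p-1)$, inequality~\eqref{eq_sobpoinc} gives at $x$
\begin{equation}\label{eq_good1}
\eps^{-1}\sigma_F^2\le C\eps^{2s-1}G_\eps^{2/p-1}G_\eps\le C_\eta G_\eps .
\end{equation}
We estimate $F_\eps(x)$ by the argument of Hedberg and Adams~\cite{He,Ad}. The averages $\langle F\rangle_{x,r}$ tend to zero as $r\to\infty$. Summing~\eqref{eq_poinc} over $r=2^j\eps$, $j\ge0$, we get
\[
|F_\eps(x)|\le C_\eta\sum_rr^s\min\big\{\mathcal Mg(x),\,r^{-(d-1)/p}\big\}\le C_\eta\big(\mathcal Mg(x)\big)^{1-sp/(d-1)}.
\]
Here $\mathcal M$ is the Hardy-Littlewood maximal operator. In the last step we split the sum where the two bounds are equal and used $0<s<(d-1)/p$. As $1-sp/(d-1)=p/b$ and $p>1$, the maximal theorem yields
\begin{equation}\label{eq_good2}
\|F_\eps\|_{L^b(\R^d\setminus\Sigma_\eps)}\le C_\eta .
\end{equation}

Let $\psi$ be the function given by Lemma~\ref{lm_flat} for the balls $B_{r_i}(x_i)$. Its derivatives vanish on $\Sigma_\eps$. We use~\eqref{eq_good1}, \eqref{eq_good2} and H\"older's inequality with exponents $b,2,a$ in~\eqref{eq_err}, and obtain
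\[
\Big|\int u_\eps Z_\eps\cdot\nabla\psi\Big|\le C_\eta I_\eps+C_\eta(\eps I_\eps)^{1/2}\|D^2\psi\|_a\le C_\eta\big(I_\eps+I_\eps^{1/2}\big)\to0 .
\]
Moreover $\|\nabla\psi-\nabla\varphi\|_1\le\eta$ and $\|\nabla\psi-\nabla\varphi\|_\infty\le3\|\nabla\varphi\|_\infty$. Therefore, for every $R>0$,
\[
\Big|\int uZ\cdot\nabla\varphi\Big|\le R\eta+3\|\nabla\varphi\|_\infty\sup_{\eps<1}\int_{\Omega\cap\{|Z_\eps|>R\}}|Z_\eps| .
\]
The fields $Z_\eps$ are equi-integrable on $\Omega$. We conclude by letting $\eta\to0$ and then $R\to\infty$.
\end{proof}

\begin{remark}\label{rm_variants}
If $U\in C^\alpha_{loc}$ and $V\in C^{1-\alpha}_{loc}$, then $\eps^{-1}\sigma_U\sigma_V$ is locally bounded. The right-hand side in Lemma~\ref{lm_comm} then tends to zero. If Theorem~\ref{th_discs} held with $N=0$, it would follow that $\partial_x\mathbf 1_K=\partial_y\mathbf 1_K=0$, which is false.

Similarly, for $F\in W^{1,1}\cap L^\infty$ inequality~\eqref{eq_poinc} gives $\eps^{-1}\sigma_F^2\le C\|F\|_\infty\fint_{B_\eps(\cdot)}|DF|$. So the argument of the case $p\ge2$ applies to locally bounded fields of class $W^{1,1}_{loc}$. Such fields cannot have the properties listed in Theorem~\ref{th_wall}.
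\end{remark}

\subsection{A system of transport equations with continuous coefficients}
\begin{lemma}\label{lm_frame}
Let $Z_1,\dots,Z_d$ be continuous and linearly independent at every point of an open ball $B$. If they satisfy~\eqref{eq_tr} with $u=\mathbf 1_E$, then $u$ is a.e.\ constant in $B$.
\end{lemma}
\begin{proof}
Otherwise $B$ contains a point of density one and a point of density zero for $E$. By continuity, for every small $r$ the segment joining them contains a point $x_r$ with $\langle u\rangle_{x_r,r}=1/2$. On the unit ball, $v_r(y):=u(x_r+ry)$ satisfies
\[
Z_j(x_r)\cdot\nabla v_r=\dv\big(v_r\,(Z_j(x_r)-Z_j(x_r+r\,\cdot))\big),\qquad j=1,\dots,d.
\]
Near the segment the frame is uniformly continuous and has bounded inverse. Hence $\nabla v_r\to0$ in $H^{-1}(B_1(0))$ as $r\to0$. The Ne\v cas inequality \cite[Chapter IV]{BF} states that
\[
\|v-\langle v\rangle_{0,1}\|_{L^2(B_1(0))}\le C\|\nabla v\|_{H^{-1}(B_1(0))}\qquad\text{for } v\in L^2(B_1(0)).
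\]
This is a contradiction, because $|v_r-\langle v_r\rangle_{0,1}|\equiv1/2$.
\end{proof}

\subsection{Conclusion of the proof}
Let $s\ge s_*(p,d)$, let $E$ be invariant, and put $u:=\mathbf 1_E$. By Lemma~\ref{lm_inv}, equation~\eqref{eq_tr} holds for all $Z\in\mathcal W_0$. By Lemma~\ref{lm_bracket} and induction it holds for all $Z\in\bigcup_m\mathcal W_m$. The H\"ormander condition and Lemma~\ref{lm_frame} show that $u$ is a.e.\ constant near every point, hence in $\R^d$. Thus (ii) implies (i).

Now let $s<s_*(p,d)$. If $p\le2$, take the fields of Theorem~\ref{th_wall} together with $e_2,\dots,e_d$. Then $e_1,\dots,e_d\in\mathcal W_1$, and $\{x_1>0\}$ is invariant.

If $p>2$, then $s<1/2$. Take the fields of Theorem~\ref{th_discs} with $\alpha=1/2$, extend them to $\R^3\times\R^{d-3}$ independently of the new variables, and add $e_4,\dots,e_d$. They are locally H\"older continuous with an exponent larger than $s$, so they belong to $\mathcal S^{s,p}$. The continuous frame $X,e_x,e_y,e_4,\dots,e_d$ lies in $\mathcal W_1$. The set $K\times\R^{d-3}$ is invariant, and both it and its complement have positive measure. In either case (i) fails. \qed

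\appendix
\section{Auxiliary lemmata}

\begin{lemma}\label{lm_pack}
There is $\kappa>0$ such that for every $\eta\in(0,1/10]$ the disc $B_{1-\eta}(0)\subset\R^2$ contains finitely many disjoint open discs with radii in $[\eta^\kappa,1/2]$ and total area at least $(1-3\eta)\pi$.
\end{lemma}
\begin{proof}
Fix an integer $m\ge4$ and let $O_0:=B_1(0)$. At stage $j\ge1$ take all open squares of the grid $m^{-j}\Z^2$ which are contained in $O_{j-1}$. Remove their closed inscribed discs from $O_{j-1}$ to obtain $O_j$. Let $a_j$ be the area of $O_j$, and $a_{-1}:=\pi$. Stage $i$ produces at most $a_{i-1}m^{2i}$ circles, where the unit circle counts as stage $0$.

Almost every point of $O_j$ outside the squares chosen at stage $j+1$ lies within $\sqrt2\,m^{-j-1}$ of a circle of some stage $i\le j$. For one such circle this neighborhood has area at most $C_0m^{-i-j-1}$, with $C_0$ absolute. Since $1-\pi/4<1/4$,
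\[
a_{j+1}\le\frac{a_j}4+C_0\sum_{i=0}^ja_{i-1}m^{i-j-1}.
\]
If $a_i\le\pi2^{-i}$ for all $i\le j$, the right-hand side is at most $\pi2^{-j}(1/4+4C_0/m)$. Choosing $m\ge16C_0$, we get $a_j\le\pi2^{-j}$ for all $j$.

Stop at the first $j$ with $2^{-j}\le\eta$ and rescale by $1-\eta$. The discs have total area at least $(1-\eta)^3\pi$. Their radii are at least $m^{-j}/4\ge(\eta/2)^{\log_2m}/4$, which is bounded below by a fixed power of $\eta$.
\end{proof}

\begin{lemma}\label{lm_factor}
Let $Q\subset\R^d$ be a cube of side $\ell$, and let $i\ne j$. Let $f$ be smooth and supported in $\frac32Q$, with $|f|+\ell|Df|+\ell^2|D^2f|\le m$. Then
\[
f\,e_i\wedge e_j=U\wedge V+U'\wedge V'
\]
for some smooth divergence free fields supported in $2Q$, each of which satisfies $|W|+\ell|DW|\le Cm^{1/2}$.
\end{lemma}
\begin{proof}
By scaling, assume that $\ell=m=1$ and that $Q$ is centered at the origin. As $d\ge3$, there is an index $k\notin\{i,j\}$. For smooth $\phi$ the field $R_j\phi:=\partial_k\phi\,e_j-\partial_j\phi\,e_k$ is divergence free, and likewise $R_i\phi$. Take a smooth $\chi$ supported in $2Q$ and equal to one near $\frac32Q$, and put
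\[
U:=R_i(\chi x_k),\qquad V:=R_j(x_kf),\qquad U':=R_i(\chi x_k^2/2),\qquad V':=-R_jf .
\]
On $\supp f$ we have $U=e_i$ and $U'=x_ke_i$. Since $V=x_kR_jf+fe_j$, the identity follows, and the bounds are immediate.
\end{proof}

\begin{lemma}\label{lm_flat}
Let $\varphi\in C_0^\infty(\R^d)$, let $\Omega$ be the $1$-neighborhood of its support, and let $a:=2(d-1)$. For every $\eta>0$ there are $\tau\in(0,1)$ and $C_\eta$ with the following property. For any $\eps\in(0,1)$ and any balls $B_{r_i}(x_i)$ with $r_i\ge\eps$ and $\sum_ir_i\le\tau$, there is $\psi\in C_0^\infty(\Omega)$ which is constant on each of these balls and satisfies
\[
\|\nabla\psi\|_\infty\le2\|\nabla\varphi\|_\infty,\qquad
\|\nabla\psi-\nabla\varphi\|_1\le\eta,\qquad
\|D^2\psi\|_a\le C_\eta\eps^{-1/2}.
\]
\end{lemma}
\begin{proof}
Let $L:=\|\nabla\varphi\|_\infty$. The set $J:=\bigcup_i\varphi(B_{2r_i}(x_i))$ is a finite union of intervals of total length at most $4L\tau$. Define
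\[
f(x):=\int_0^{\varphi(x)}\mathbf 1_{\R\setminus J}(c)\,dc .
\]
This function is $L$-Lipschitz, vanishes outside $\supp\varphi$, and is constant on each $B_{2r_i}(x_i)$. By the coarea formula,
\begin{equation}\label{eq_coarea}
\|\nabla f-\nabla\varphi\|_1=\int_J\mathcal H^{d-1}(\varphi^{-1}(c))\,dc .
\end{equation}
The integrand is a fixed integrable function. So~\eqref{eq_coarea} tends to zero with $\tau$, uniformly with respect to the balls.

We mollify $f$ at the variable scale
\[
\delta(x):=\Big(\tau^{-a}+\sum_iw_i(x)^{-a}\Big)^{-1/a},\qquad w_i(x):=\big(r_i^2+|x-x_i|^2\big)^{1/2}.
\]
We have $\delta\le\tau$ and $\delta\le w_i$. From $|\nabla w_i|\le1$ and $|D^2w_i|\le C/w_i$ we then get $|\nabla\delta|\le1$ and $|D^2\delta|\le C/\delta$. Since $a>d$,
\begin{equation}\label{eq_delta}
\int_\Omega\delta^{-a}\le\tau^{-a}\mathcal L^d(\Omega)+C\sum_ir_i^{d-a}\le C(\tau)\,\eps^{d-1-a}=C(\tau)\,\eps^{-a/2}.
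\end{equation}
Set $\psi:=Sf$, where
\[
Sf(x):=\int\rho(y)f(x-\delta(x)y)\,dy=\int\frac1{\delta(x)^d}\,\rho\Big(\frac{x-z}{\delta(x)}\Big)f(z)\,dz .
\]
Then $\psi\in C_0^\infty(\Omega)$. It is constant on $B_{r_i}(x_i)$, because $\delta\le\sqrt2\,r_i$ there and $|y|\le1/2$.

The kernel in the second formula has integral one in $z$, and its second derivatives in $x$ are $O(\delta^{-d-2})$. Subtracting a constant from $f$, we get $|D^2\psi|\le CL/\delta$. Together with~\eqref{eq_delta} this is the third estimate.

The first formula gives
\[
\nabla Sf(x)=\int\rho(y)\Big(\nabla f(x-\delta y)-\big(y\cdot\nabla f(x-\delta y)\big)\nabla\delta(x)\Big)dy .
\]
Hence $|\nabla\psi|\le\frac32L$. For $|y|\le1/2$ the map $x\mapsto x-\delta(x)y$ is a diffeomorphism with Jacobian at least $1/2$. So the same formula yields $\|\nabla S(f-\varphi)\|_1\le3\|\nabla(f-\varphi)\|_1$. Since $\rho$ is even, it also yields $|\nabla S\varphi-\nabla\varphi|\le C\tau\|D^2\varphi\|_\infty$. In view of~\eqref{eq_coarea}, the second estimate holds once $\tau$ is small enough.
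\end{proof}

\begin{thebibliography}{99}
\bibitem{Ad} D.~R. Adams, \emph{A note on Riesz potentials}, Duke Math. J. \textbf{42} (1975), 765--778.
\bibitem{Al} G.~Alberti, \emph{A Lusin type theorem for gradients}, J. Funct. Anal. \textbf{100} (1991), 110--118.
\bibitem{AMM} G.~Alberti, A.~Massaccesi, A.~Merlo, \emph{Frobenius theorem and fine structure of tangency sets to non-involutive distributions}, arXiv:2506.03715.
\bibitem{Ba} Z.~M. Balogh, \emph{Size of characteristic sets and functions with prescribed gradient}, J. Reine Angew. Math. \textbf{564} (2003), 63--83.
\bibitem{BT} S.~Bianchini, L.~Talamini, \emph{Rough vector fields with vanishing Lie brackets}, arXiv:2611.24175.
\bibitem{BF} F.~Boyer, P.~Fabrie, \emph{Mathematical tools for the study of the incompressible Navier-Stokes equations and related models}, Springer, 2013.
\bibitem{BBP} M.~Bramanti, L.~Brandolini, M.~Pedroni, \emph{Basic properties of nonsmooth H\"ormander's vector fields and Poincar\'e's inequality}, Forum Math. \textbf{25} (2013), 703--769.
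\bibitem{BC} M.~Briane, J.~Casado-D\'iaz, \emph{A new div-curl result. Applications to the homogenization of elliptic systems and to the weak continuity of the Jacobian}, J. Differential Equations \textbf{260} (2016), 5678--5725.
\bibitem{CET} P.~Constantin, W.~E, E.~S. Titi, \emph{Onsager's conjecture on the energy conservation for solutions of Euler's equation}, Comm. Math. Phys. \textbf{165} (1994), 207--209.
\bibitem{DPV} E.~Di Nezza, G.~Palatucci, E.~Valdinoci, \emph{Hitchhiker's guide to the fractional Sobolev spaces}, Bull. Sci. Math. \textbf{136} (2012), 521--573.
\bibitem{DL} R.~J. DiPerna, P.-L. Lions, \emph{Ordinary differential equations, transport theory and Sobolev spaces}, Invent. Math. \textbf{98} (1989), 511--547.
\bibitem{EL} S.~Eriksson-Bique, E.~Le Donne, \emph{Non-smooth sub-Riemannian manifolds with non-integer dimension and a Poincar\'e inequality}, arXiv:2610.17863.
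\bibitem{FGR} E.~Feleqi, R.~Gupta, F.~Rampazzo, \emph{An $L^\infty$ Rashevskii-Chow theorem}, arXiv:2509.07572.
\bibitem{HS} Z.~Hashin, S.~Shtrikman, \emph{A variational approach to the theory of the effective magnetic permeability of multiphase materials}, J. Appl. Phys. \textbf{33} (1962), 3125--3131.
\bibitem{He} L.~I. Hedberg, \emph{On certain convolution inequalities}, Proc. Amer. Math. Soc. \textbf{36} (1972), 505--510.
\bibitem{Hu} L.~Huysmans, \emph{The sharp well-posedness threshold for transport and applications to fluid equations}, arXiv:2612.05928.
\bibitem{KST} S.~Kryzhevich, E.~Stepanov, D.~Trevisan, \emph{Chow and Rashevskii meet Sobolev}, arXiv:2509.11400.
\bibitem{MM} A.~Montanari, D.~Morbidelli, \emph{Nonsmooth H\"ormander vector fields and their control balls}, Trans. Amer. Math. Soc. \textbf{364} (2012), 2339--2375.
\bibitem{RS} F.~Rampazzo, H.~J. Sussmann, \emph{Set-valued differentials and a nonsmooth version of Chow's theorem}, Proc. 40th IEEE Conference on Decision and Control, 2001.
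\bibitem{Tu} S.~T\"ureli, \emph{The ball-box theorem for a class of corank 1 non-differentiable tangent subbundles}, J. Dyn. Control Syst. \textbf{24} (2018).
\bibitem{Xia} Q.~Xia, \emph{Optimal paths related to transport problems}, Commun. Contemp. Math. \textbf{5} (2003), 251--279.
\end{thebibliography}

\end{document}
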